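# Stability Analysis for Distributionally Robust Chance Constraints with Moments of Polylogarithmic Order under Strong Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally robust chance constraint built from moments is safe for every distribution with those moments. We ask how high the order of the moments must be before the constraint stops being conservative. We treat strongly log-concave true distributions, which may have dependent components and include normal distributions truncated to arbitrary convex sets. For a joint linear constraint with $m$ rows, moments up to order $O(\delta^{-2}\log^4(m/(\delta\eta)))$ determine the probability up to a shift $\delta$ of each normalised row and an additive error $\eta$, in every dimension. A one-sided version, with order $O(\delta^{-4}\log^6(m/(\delta\eta)))$ and a margin measured by Gaussian noise of level $\delta$, holds for linear or semidefinite recourse of size $m$. For convex problems with right-hand side uncertainty and a Slater point, we deduce convergence rates for the feasible set and the optimal value. The main tool is an $L^2$ polynomial approximation inequality that holds for all strongly log-concave distributions with the sharp Gaussian constant. Examples show that the power $\delta^{-2}$ and some logarithmic dependence on $m$ are necessary, and that order $m^{1/4}$ can be needed if the distribution is only sub-Gaussian.

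**Key words.** Distributionally robust chance constraint, moment ambiguity set, strong log-concavity, polynomial approximation, recourse, stability analysis

## 1 Introduction

We study the mathematical program with a distributionally robust chance constraint

$$\text{(MPDRCC)}\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad \inf_{P\in\mathcal P}P(\xi\in H(x))\ge 1-\beta. \tag{1.1}$$

Here $\xi$ is a random vector in $\mathbb R^k$, $H(x)$ is the set of outcomes for which the decision $x$ is safe, and $\mathcal P$ is a set of distributions. When $\mathcal P$ contains only the true distribution, (1.1) is an ordinary chance constrained program.

Guo, Xu and Zhang [12] analyse the effect of replacing $\mathcal P$ by a sequence of sets $\mathcal P_N$. Under continuity and regularity conditions, they show that convergence of the sets in a pseudo metric implies convergence of optimal values and solutions. Their case studies include sets defined by a fixed list of moment conditions, with truncated normal distributions as a motivating example.

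A fixed list of moments does not identify a distribution, however accurately it is estimated. It is therefore natural to let $N$ govern the *order* of the moments, and to take for $\mathcal P_N$ all distributions that share the moments up to order $2N$ of a member of $\mathcal P$. Compactness arguments of the kind used in [12] give no rate for this sequence. In particular, they do not say how $N$ must grow with the number of constraints.

Second order moment models for joint chance constraints are studied by Zymler, Kuhn and Rustem [26], and higher order moment models in [3, 21]; see the survey [17]. Lasserre and Weisser [18] construct convergent polynomial approximations of robust feasible sets. Cherukuri and Hota [8] prove consistency for Wasserstein ambiguity sets.

The closest quantitative results come from pseudorandomness and learning theory. Gopalan et al. [11] obtain bounds polynomial in $m$ for intersections of $m$ halfspaces under product distributions. Klivans, Stavropoulos and Vasilyan [16] show that, at fixed accuracy, order $\widetilde O(m^3)$ suffices for the normal distribution. They also obtain order polynomial in $m$ for anticoncentrated, strictly subexponential distributions, which is the best bound we know of for general dependent components. For independent components, polylogarithmic dependence on $m$ is known for Boolean formulas [1] and for specially designed generators [22]. Links between low order moments and spectral or semidefinite methods are studied in [13, 15, 27]. Those works use a product reference distribution, and a normal distribution truncated to a general convex set has no such structure.

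The contributions of this paper are as follows. Throughout, the members of $\mathcal P$ are strongly log-concave, whereas no structure is imposed on the members of $\mathcal P_N$.

- **Polynomial approximation.** The sharp Gaussian bound on $L^2$ polynomial approximation in terms of derivatives holds for every strongly log-concave distribution (Theorem 3.1). This takes the place of Hermite expansions.

- **Approximation of the robust probability function.** Moments of order polylogarithmic in $m$ control a joint linear chance constraint up to a small shift of its rows (Theorem 4.1). They also give a lower bound for constraints with linear or semidefinite recourse (Theorem 4.2). For linear constraints and log-densities with bounded Hessian, we obtain a rate in the pseudo metric of [12] (Corollary 4.1).

- **Stability and its limits.** Under convexity, right-hand side uncertainty and a Slater condition, optimal values converge at rate $N^{-1/2}$, or $N^{-1/4}$ with recourse, up to logarithmic factors (Theorem 4.3). Section 5 shows that the shift cannot be omitted and that strong log-concavity cannot be replaced by sub-Gaussian tails.

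We do not determine the best power of $\log m$ or the best rate with recourse. The results concern the information contained in moments, and we make no claim about computational cost.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $|\cdot|_{\rm op}$ for the operator norm. The closed unit ball is $\mathbf B$, the Euclidean distance to a set is $d(\cdot,\cdot)$, and $G$ is a standard normal vector. The norm of $L^a(P)$ is $\|\cdot\|_{a,P}$, or $\|\cdot\|_a$ when $P$ is understood, and $\|\cdot\|_\infty$ is the supremum norm. The polynomials of degree at most $n$ form the space $\Pi_n$, and $\pi_n$ is the $L^2$ projection onto it. Operators on scalar functions act entrywise on vector and matrix functions. We put $T_\tau h(\xi)=\mathbb E\,h(\xi+\sqrt\tau G)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2 Preliminaries

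### 2.1 Strongly log-concave distributions

**Definition 2.1 (Strong log-concavity)** *A distribution $P$ is strongly log-concave with parameter $\sigma^2$ if it has a density $e^{-V}$ such that $V(\xi)-|\xi|^2/(2\sigma^2)$ is convex, the value $+\infty$ being allowed. If no parameter is mentioned, it is $1$.*

Taking $\sigma=1$ is a choice of units. We use the following standard facts [5, 23].

- Orthogonal projections preserve the parameter, and parameters add under convolution.
- The Poincaré inequality holds. In particular, a smooth function whose gradient is in $L^2(P)$ is itself in $L^2(P)$.
- For convex sets $K,K'$ and $0<\theta<1$, we have $P((1-\theta)K+\theta K')\ge P(K)^{1-\theta}P(K')^\theta$.
- If $P$ is centred with parameter $1$, then $\mathbb E_Pe^{a^T\xi}\le e^{|a|^2/2}$. Consequently
$$\|a^T\xi\|_r\le |a|\sqrt r\qquad(r\ge2). \tag{2.1}$$

**Lemma 2.1 (Carbery and Wright [7])** *There is an absolute constant $c_0\ge1$ such that, under any log-concave distribution, every vector-valued polynomial $p$ of degree at most $n$ satisfies $\|p\|_a\le(c_0a)^n\|p\|_2$ for all $a\ge2$.*

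### 2.2 Closeness of moments

**Definition 2.2** *Let $0\le\rho\le1$. A distribution $Q$ is $(N,\rho)$-close to $P$ if*
$$|\mathbb E_Qp^2-\mathbb E_Pp^2|\le\rho\,\mathbb E_Pp^2\qquad\text{for all }p\in\Pi_N.$$

For $\rho=0$, this says that the moments up to order $2N$ agree. A positive $\rho$ allows for estimation error. By the definition and polarisation,
$$\|p\|_{2,Q}\le\sqrt2\,\|p\|_{2,P},\qquad |\mathbb E_Qp-\mathbb E_Pp|\le\rho\|p\|_{2,P}\qquad(p\in\Pi_N). \tag{2.2}$$
Closeness is preserved when the same affine map is applied to both distributions, and when both are convolved with the same normal distribution.

### 2.3 Safe sets and margins

For a polyhedron $K=\{\xi:a_i^T\xi\le b_i,\ i=1,\dots,m\}$ and $\delta\in\mathbb R$, put
$$K^\delta=\{\xi:a_i^T\xi\le b_i+\delta|a_i|,\ i=1,\dots,m\}.$$

A set has a *semidefinite representation of size $m$* if it can be written as
$$K=\Big\{\xi:\ \exists y\ \text{ with }\ A_0+\sum_j\xi_jA_j+\sum_ly_lC_l\succeq0\Big\}, \tag{2.3}$$
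where the matrices are symmetric and $m\times m$. Diagonal matrices give linear recourse with $m$ inequalities, in which case $K$ may have exponentially many facets. For a set (2.3) we measure the margin by added noise:
$$K_{[\delta]}=\{\xi:\Pr(\xi+\delta G\in K)\ge3/4\}.$$
This set is closed, and it is convex by Prékopa's theorem. A convex set of standard normal measure at least $3/4$ contains $\frac12\mathbf B$, since otherwise it would lie in a halfspace of measure less than $0.7$. In particular, $K_{[\delta]}\subset K$.

### 2.4 Problem setup

Let $\mathcal P$ be any nonempty family of strongly log-concave distributions, and let
$$\mathcal P_N=\{Q:\ Q\text{ is }(N,\rho)\text{-close to some }P\in\mathcal P\}.$$
Problem $\text{MPDRCC}_N$ is (1.1) with $\mathcal P_N$ in place of $\mathcal P$. The robust probability functions are
$$v(x)=\inf_{P\in\mathcal P}P(H(x)),\qquad v_N(x)=\inf_{Q\in\mathcal P_N}Q(H(x)).$$
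Since $\mathcal P\subset\mathcal P_N$, we have $v_N\le v$, and the task is to bound $v_N$ from below. As in [12], $\mathscr H$ denotes the Hausdorff distance induced by the pseudo metric $\sup_{x\in X}|P(H(x))-Q(H(x))|$.

## 3 Polynomial approximation under strong log-concavity

This section extends the Poincaré inequality from approximation by constants to approximation by polynomials. Dimension-free questions of this type are considered by Bizeul and Klartag [4]. We use the $L^2$ method of Hörmander [14], and the tensor fields involved are related to Fathi's higher order Stein kernels [10].

One idea is recalled from recent work on the Kannan–Lovász–Simonovits conjecture, by Balasubramanian and Kasiviswanathan if our memory is right. It is that a Bochner inequality can survive projection onto fields of higher derivatives with no loss in the rank. We have not checked that reference. We claim no priority for Proposition 3.1, and we prove it in full.

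### 3.1 A Bochner inequality for higher derivatives

In this subsection $V$ is finite and smooth, with Hessian $V''\succeq I$. Norms and inner products of fields are those of $L^2(P)$.

For a tensor field $\omega$ with multi-index $J$, put $(\nabla\omega)_{iJ}=\partial_i\omega_J$. The formal adjoint is
$$(\nabla^*B)_J=\sum_i(\partial_iV-\partial_i)B_{iJ}.$$
Let $V''$ act on the first index of a tensor. Then
$$\partial_i(\nabla^*B)_J=(\nabla^*\partial_iB)_J+(V''B)_{iJ}. \tag{3.1}$$
For smooth compactly supported $B$, integration by parts gives
$$\|\nabla^*B\|^2=\mathbb E_P\sum_{i,j,J}\partial_iB_{jJ}\,\partial_jB_{iJ}+\langle V''B,B\rangle. \tag{3.2}$$

For a symmetric field $\omega$ of rank $q$, define
$$\mathcal C\omega=\nabla\omega-\operatorname{Sym}\nabla\omega,$$
where $\operatorname{Sym}$ symmetrises all indices. Let $\mathcal E_q$ be the closed space of symmetric $L^2(P)$ fields of rank $q$ with $\mathcal C\omega=0$ in the sense of distributions. Let $\mathsf P_q$ be the orthogonal projection onto it. By repeated use of the Poincaré lemma, each element of $\mathcal E_q$ equals $\nabla^q\varphi$ for some distribution $\varphi$.

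**Lemma 3.1** *Let the tensor $A_{ijJ}$ be symmetric in $(i,j)$ and symmetric in the $q$ indices of $J$. Let $S$ be its symmetrisation in $(j,J)$, and put $D=A-S$. Then*
$$\sum_{i,j,J}D_{ijJ}D_{jiJ}\ge\frac{|D|^2}{q+1}.$$

**Proof.** If $q=0$ then $D=0$, so let $q\ge1$. Subtracting $\operatorname{Sym}A$ from $A$ leaves $D$ unchanged. We may therefore assume $\operatorname{Sym}S=\operatorname{Sym}A=0$. Let a superscript $t$ exchange the first two indices, and write $S_\pm=(S\pm S^t)/2$ and $D_\pm=(D\pm D^t)/2$.

The tensor $\operatorname{Sym}S$ is the average of $S$ and the $q+1$ tensors obtained by exchanging its first index with another one. Each of these has inner product $S\cdot S^t$ with $S$. Hence $S\cdot S^t=-|S|^2/(q+1)$, which gives
$$|S_+|^2=\frac q{q+2}|S_-|^2.$$
Since $A^t=A$, we have $D_-=-S_-$. Since $D\cdot S=0$, it follows that $D_+\cdot S_+=|S_-|^2$. The Cauchy–Schwarz inequality now yields $|D_-|^2\le\frac q{q+2}|D_+|^2$. Therefore
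$$D\cdot D^t=|D_+|^2-|D_-|^2\ge|D|^2/(q+1).\qquad\blacksquare$$

Let $\psi$ be a smooth compactly supported symmetric field. Lemma 3.1 with $A=\nabla^2\psi$ shows that the first term on the right of (3.2) is nonnegative for $B=\mathcal C\psi$. Thus
$$\langle V''\mathcal C\psi,\mathcal C\psi\rangle\le\|\nabla^*\mathcal C\psi\|^2. \tag{3.3}$$

**Lemma 3.2 (Density)**

*(i) The fields $\nabla^*\mathcal C\psi$, with $\psi\in C_c^\infty$ symmetric of rank $q$, are dense in the orthogonal complement of $\mathcal E_q$ among symmetric fields.*

*(ii) For $j\ge1$, the fields $\mathsf P_{j-1}\nabla^*\nabla^ju$, with $u\in C_c^\infty$, are dense in the subspace of $\mathcal E_{j-1}$ orthogonal to the constant fields.*

**Proof.** In each part, integration by parts shows that the fields lie in the stated subspace. Let $\chi=\chi_1(\cdot/R)$, where $R\ge1$ and $\chi_1\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ on $\mathbf B$.

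Part (i). Let the symmetric field $\omega\in L^2(P)$ be orthogonal to every $\nabla^*\mathcal C\psi$. Put $B=\mathcal C\omega$, which lies in the Sobolev space $H^{-1}_{\rm loc}$. We must show that $B=0$.

Orthogonality says that $\nabla^*B=0$. Hence the ordinary divergence of $B$ in its first index is also in $H^{-1}_{\rm loc}$. It follows that the compactly supported field
$$B_\chi=\mathcal C(\chi\omega)=\chi B+(I-\operatorname{Sym})(\nabla\chi\otimes\omega)$$
and its divergence are both in $H^{-1}$. Apply Lemma 3.1 to the real and imaginary parts of $\zeta\otimes\zeta\otimes\widehat{\chi\omega}(\zeta)$, where the hat denotes the Fourier transform. We obtain
$$|\zeta|^2|\widehat{B_\chi}(\zeta)|^2\le(q+1)|\widehat{\operatorname{div}B_\chi}(\zeta)|^2.$$
Thus $B_\chi\in L^2$, and so $B\in L^2_{\rm loc}$.

By mollification, the identity $\langle B,\mathcal C\psi\rangle=0$ now extends to $\psi=\chi^2\omega$. It gives
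$$\|\chi B\|^2=-2\langle\chi B,\nabla\chi\otimes\omega\rangle.$$
Hence $\|\chi B\|\le2\|\nabla\chi\|_\infty\|\omega\|$, and letting $R\to\infty$ gives $B=0$.

Part (ii). Let $\omega=\nabla^{j-1}\varphi\in\mathcal E_{j-1}$ be orthogonal to all the stated fields. Then $(\nabla^*)^j\nabla^j\varphi=0$. This equation has smooth coefficients and principal part $(-\Delta)^j$, so $\varphi$ is smooth. The Poincaré inequality gives $\nabla^i\varphi\in L^2(P)$ for all $i<j$.

Testing the equation with $\chi^{2j}\varphi$ and using the Leibniz rule, we get
$$\|\chi^j\nabla^j\varphi\|^2\le\frac{C_{j,k}}R\,\|\chi^j\nabla^j\varphi\|\sum_{i<j}\|\nabla^i\varphi\|,$$
with $C_{j,k}$ independent of $R$. Letting $R\to\infty$ shows that $\nabla^j\varphi=0$, so $\omega$ is constant. ■

**Proposition 3.1 (Projected Bochner inequality)** *For $j\ge1$ and $u\in C_c^\infty$,*
$$\|\mathsf P_{j-1}\nabla^*\nabla^ju\|^2\ge\|\nabla^{j+1}u\|^2+\|\nabla^ju\|^2.$$

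**Proof.** Put $U=\nabla^ju$ and $\omega=\nabla^*U$. By (3.2),
$$\|\omega\|^2=\|\nabla U\|^2+\langle V''U,U\rangle. \tag{3.4}$$
By (3.1), the field $\nabla\omega-V''U$ is symmetric. So is $U$. A field $B=\mathcal C\psi$ is pointwise orthogonal to all symmetric tensors. Using $0\preceq V''-I\preceq V''$ and then (3.3), we obtain
$$\langle\omega,\nabla^*B\rangle=\langle(V''-I)U,B\rangle\le\langle(V''-I)U,U\rangle^{1/2}\,\|\nabla^*B\|.$$
By Lemma 3.2(i), it follows that
$$\|\omega-\mathsf P_{j-1}\omega\|^2\le\langle(V''-I)U,U\rangle.$$
Subtracting this from (3.4) proves the claim. ■

### 3.2 The approximation theorem

**Theorem 3.1 (Approximation with the Gaussian constant)** *Let $P$ be strongly log-concave on $\mathbb R^k$ with parameter $\sigma^2$. Let $h$ be smooth, with all derivatives of polynomial growth. For $n\ge1$ and $0\le r\le n$,*
$$\|h-\pi_{n-1}h\|_2^2\le\sigma^{2r}\,\frac{(n-r)!}{n!}\,\|\nabla^rh\|_2^2. \tag{3.5}$$

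Equality holds when $P$ is standard normal, $\sigma=1$ and $h$ is a Hermite polynomial of degree $n$.

**Proof.** By scaling, let $\sigma=1$.

Step 1. Suppose that $V$ is finite and smooth. Let $\mathcal D$ be the class of smooth functions with all derivatives in $L^2(P)$. For $h\in\mathcal D$, put
$$e_j(h)=\min_{p\in\Pi_{n-1}}\|\nabla^j(h-p)\|.$$
We prove by downward induction on $j=n,\dots,0$ that
$$(n-j)\,e_j(h)^2\le e_{j+1}(h)^2\qquad\text{for all }h\in\mathcal D. \tag{3.6}$$

The case $j=n$ is trivial. Assume (3.6) for some $j\ge1$, and let $\omega=\nabla^{j-1}(h-p_0)$ attain $e_{j-1}(h)$. This field lies in $\mathcal E_{j-1}$ and is orthogonal to $\nabla^{j-1}\Pi_{n-1}$, which contains all constant symmetric fields. By Lemma 3.2(ii), there are $u_l\in C_c^\infty$ with $\mathsf P_{j-1}\nabla^*\nabla^ju_l\to\omega$. Consequently,
$$\langle\nabla^ju_l,\nabla^jg\rangle\to\langle\omega,\nabla^{j-1}g\rangle\qquad\text{for all }g\in\mathcal D. \tag{3.7}$$

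The limit is zero for $g\in\Pi_{n-1}$. This space is finite dimensional, so $e_j(u_l)^2=\|\nabla^ju_l\|^2-o(1)$. Proposition 3.1 and the induction hypothesis for $u_l$ then give
$$(n-j+1)\limsup_l\|\nabla^ju_l\|^2\le\|\omega\|^2.$$
Now take $g=h-p$ in (3.7), where $p$ attains $e_j(h)$. The limit is $\|\omega\|^2$, so
$$\|\omega\|^2\le(n-j+1)^{-1/2}\|\omega\|\,e_j(h).$$
This is (3.6) for $j-1$. Chaining (3.6) for $j=0,\dots,r-1$ gives (3.5).

Step 2. For general $P$, apply Step 1 to the distribution of $\sqrt{1-\epsilon}\,\xi+\sqrt\epsilon\,G$, which has parameter $1$ and a smooth positive density. As $\epsilon\to0$, expectations of continuous functions of polynomial growth converge to those under $P$. The Gram matrix of $\Pi_{n-1}$ under $P$ is nonsingular because $P$ has a density. Hence both sides of (3.5) converge. ■

The next consequence will be used for constraints with recourse.

**Corollary 3.1 (Smoothed functions)** *There is an absolute constant $c_1\ge4$ with the following property. Let $P$ be strongly log-concave with parameter at most $2$, and let $0<\tau\le1$. Define $a=c_1/\tau$ and $1/b=1/2-1/a$. Then every bounded measurable vector-valued $h$ satisfies*
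$$\|T_\tau h-\pi_nT_\tau h\|_b\le\frac{10}\tau\,e^{-\tau n/10}\|h\|_\infty\qquad(n\ge0).$$

**Proof.** Let $\|h\|_\infty=1$ and $Y=T_\tau h$. Parseval's identity for the Hermite expansion of $h(\xi+\sqrt\tau\,\cdot)$ gives, at each point $\xi$,
$$\sum_{r\ge0}\frac{\tau^r}{r!}|\nabla^rY|^2=T_\tau|h|^2\le1.$$
Apply (3.5) to $Y$, multiply by $\binom nr(\tau/2)^r$, and sum over $r$. This gives
$$\|Y-\pi_{n-1}Y\|_2\le(1+\tau/2)^{-n/2}\le e^{-\tau n/5}.$$

The polynomial $Y_n=\pi_nY-\pi_{n-1}Y$ satisfies the same bound. By Lemma 2.1, $\|Y_n\|_4\le(4c_0)^n\|Y_n\|_2$. Take $c_1=40\log(4c_0)$. Interpolation between $L^2$ and $L^4$ gives
$$\|Y_n\|_b\le(4c_0)^{4n/a}\|Y_n\|_2\le e^{-\tau n/10}.$$
Summing over the degrees above $n$ proves the claim. ■

## 4 Convergence analysis

### 4.1 The robust probability function for joint linear constraints

Theorem 3.1 controls an approximation error under $P$, but we need to control it under an arbitrary $Q$ with similar moments. We therefore replace the indicator of the polyhedron by a reciprocal $1/Z$, where $Z\ge1$ is a sum of functions of one variable each. For a polynomial $p$, the error $|1/Z-p|$ is at most $|1-pZ|$. The function $1-pZ$ is nearly a polynomial, so its size can be read from the moments. The use of rational functions for intersections goes back to Beigel, Reingold and Spielman [2].

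**Theorem 4.1 (Joint linear constraints)** *Let $P$ be strongly log-concave, let $K$ be a polyhedron with $m$ rows, and let $\delta,\eta\in(0,\frac12]$. If $Q$ is $(N,\rho)$-close to $P$ and*
$$N\ge C\delta^{-2}\log^4\frac m{\delta\eta},$$
*then*
$$P(K^{-\delta})-\eta-\rho\ \le\ Q(K)\ \le\ P(K^\delta)+\eta+\rho. \tag{4.1}$$

**Proof.** We may assume that $P$ is centred and that all $|a_i|=1$. Put
$$\ell=\log\frac m{\delta\eta},\qquad M=\frac{8m}\eta,\qquad\alpha=M^{-2},\qquad\lambda=\frac{2\log M}\delta,\qquad n=\lceil C_1\lambda^2\ell^2\rceil,$$
where $C_1$ is a large absolute constant. Both $\log M$ and $\log\lambda$ are $O(\ell)$. For a suitable $C$, the hypothesis gives $N\ge2n$.

Step 1. Define
$$w(t)=\frac1{e^{-t}+1/M},\qquad w_i(t)=w\big(\lambda(t-b_i-\delta/2)\big),$$
$$Z(\xi)=1+\sum_{i=1}^mw_i(a_i^T\xi),\qquad F=1/Z.$$
On $K$, each term of the sum is at most $1/M$. Outside $K^\delta$, some term is at least $M/2$. Hence
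$$\mathbb I_K-\eta/8\le F\le\mathbb I_{K^\delta}+\eta/4. \tag{4.2}$$

Step 2. For real $t$ and complex $|z|\le1$, the real part of $1/w(t+z)$ is at least $e^{-1}\cos(1)/w(t)$. Thus $|w(t+z)|\le6w(t)$. Cauchy's estimate gives $|w^{(r)}|\le6\,r!\,w$, and so
$$|\nabla^rZ|\le6\,r!\,\lambda^rZ\qquad(r\ge1).$$
Put $f_r=|\nabla^rF|/(r!\lambda^r)$. Differentiating $FZ=1$ gives $f_r\le6\sum_{j<r}f_j$, because symmetrisation does not increase the norm. Since $f_0\le1$, we obtain $f_r\le7^r$.

Let $p=\pi_nF$ and $r=\lceil\log(1/\alpha)\rceil$. For large $C_1$ we have $r\le n/2$, and Theorem 3.1 yields
$$\|F-p\|_{2,P}\le\big(7\lambda r\sqrt{2/n}\big)^r\le e^{-r}\le\alpha. \tag{4.3}$$
Also $\mathbb E_Pp=\mathbb E_PF$ and $\|p\|_{2,P}\le1$. By Lemma 2.1, $\|p\|_{4,P}\le(4c_0)^n$.

Step 3. Let $R=16ec_0\sqrt n$. Each $w_i$ is analytic and bounded by $M$ on the strip $|\operatorname{Im}t|\le1/\lambda$. The strip contains the Bernstein ellipse of $[-R,R]$ with parameter $1+1/(\lambda R)$. By Bernstein's theorem [25, Theorem 8.2], there is a polynomial $q_i$ of degree at most $n$ with
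$$\max_{[-R,R]}|q_i-w_i|\le2M\lambda R\Big(1+\frac1{\lambda R}\Big)^{-n}\le\alpha.$$
The last inequality holds for large $C_1$, since $n/(\lambda R)\ge\sqrt{C_1}\,\ell/(16ec_0)$. Chebyshev's bound on the growth of a polynomial outside an interval then gives
$$|q_i(t)-w_i(t)|\le\alpha+3M(2|t|/R)^n\qquad\text{for all }t\in\mathbb R.$$
By (2.1), $\|(2a_i^T\xi/R)^n\|_{4,P}\le(4ec_0)^{-n}$.

Put $\widetilde Z=1+\sum_iq_i(a_i^T\xi)$. We may assume $5Me^{-n}\le\alpha$. Hölder's inequality and (2.2) give
$$\|p(Z-\widetilde Z)\|_{2,P}\le2m\alpha,\qquad\|Z-\widetilde Z\|_{2,Q}\le2m\alpha. \tag{4.4}$$

Step 4. Since $Z\le1+mM$, (4.3) and (4.4) give $\|1-p\widetilde Z\|_{2,P}\le2mM\alpha$. Since $Z\ge1$,
$$|F-p|\le|1-p\widetilde Z|+|p|\,|Z-\widetilde Z|.$$
The polynomial $1-p\widetilde Z$ has degree at most $2n\le N$. By (2.2) and (4.4),
$$\mathbb E_Q|F-p|\le2\sqrt2\,mM\alpha+2\sqrt2\,m\alpha\le4mM\alpha=\eta/2.$$
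Moreover, $|\mathbb E_Qp-\mathbb E_PF|\le\rho$ by (2.2). Thus $|\mathbb E_QF-\mathbb E_PF|\le\rho+\eta/2$.

With (4.2), this gives $Q(K)\le P(K^\delta)+\eta+\rho$ and $P(K)\le Q(K^\delta)+\eta+\rho$. Applying the second inequality to $K^{-\delta}$ completes the proof. ■

For smooth densities, the shift can be converted into an error in probability. The argument adapts Nazarov's bound on the Gaussian perimeter of a polytope [20].

**Corollary 4.1 (Rate in the pseudo metric)** *Suppose that each member of $\mathcal P$ has a density $e^{-V}$ with $V\in C^2(\mathbb R^k)$ and $I\preceq V''\preceq\Gamma I$. Suppose that each $H(x)$ is a polyhedron with at most $m$ rows, depending on $x$ in any way. Then*
$$\sup_{x\in X}|v_N(x)-v(x)|\le\mathscr H(\mathcal P_N,\mathcal P)\le C\sqrt\Gamma\,\frac{\log^{5/2}(2mN)}{\sqrt N}+\rho.$$

**Proof.** Take $\eta=N^{-1/2}$ and $\delta=C\log^2(2mN)/\sqrt N$. We may assume that both are at most $1/2$, since otherwise the bound is trivial. Theorem 4.1 then applies.

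Fix $P\in\mathcal P$ and a polyhedron $K$ with unit rows. Put $g(\xi)=\max_i(a_i^T\xi-b_i)$ and $R=\sqrt{2\Gamma\log(m/\eta)}$. For every real $t$,
$$1=\int e^{-V(\xi-ta_i)}d\xi\ge\mathbb E_Pe^{ta_i^T\nabla V-\Gamma t^2/2}.$$
Hence $P(a_i^T\nabla V>R)\le\eta/m$.

Let $E_i$ be the set on which $0<g\le\delta$, the first index attaining the maximum is $i$, and $a_i^T\nabla V\le R$. Translating a point of $E_i$ by $ta_i$, with $t\ge0$, raises $g$ by $t$ and preserves the first maximising index. The sets $E_i+j\delta a_i$ are therefore pairwise disjoint over all $i$ and all integers $j\ge0$. If $j\delta\le1/R$, the translation raises $V$ by at most $3/2$. It follows that $\sum_iP(E_i)\le e^{3/2}R\delta$, and so
$$P(K^\delta\setminus K)\le e^{3/2}R\delta+\eta.$$
Apply this bound to $K$ and to $K^{-\delta}$, and use (4.1). ■

### 4.2 The robust probability function with recourse

Applying Theorem 4.1 to the facets of a projected polyhedron could cost a power of $m$. We work instead with the representation (2.3). The plan is to smooth a recourse policy, replace it by a polynomial, and show that it remains almost feasible under $Q$. Low degree truncation of semidefinite solutions is used for a related purpose in [13].

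**Proposition 4.1 (A nearly positive polynomial operator)** *Let $P$ be centred and strongly log-concave on $\mathbb R^k$. Let $s,\epsilon\in(0,\frac12]$, and let $Q$ be $(N,1)$-close to $P$, where*
$$N\ge Cs^{-4}\log^4\frac{km}{s\epsilon}.$$
*There is a linear map $\Lambda$ from bounded Borel functions to $\Pi_{N-1}$, with $\Lambda1=1$, that has the following properties.*

*(i) For bounded vector-valued $h$,*
$$\|(1+|\xi|)(\Lambda h-T_{s^2}h)\|_{2,P}\le\epsilon\|h\|_\infty.$$

*(ii) If $U$ takes values in the symmetric $m\times m$ matrices and $|U|_{\rm op}\le1$, then $\mathbb E_Q(|\Lambda U|_{\rm op}-1)_+\le\epsilon$.*

*(iii) If a bounded $h$ takes values in a set $K$ with a semidefinite representation of size $m$, then $\mathbb E_Q\,d(\Lambda h,K)\le4\sqrt{m\epsilon}\,\|h\|_\infty$.*

**Proof.** Put
$$\ell=\log\frac{km}{s\epsilon},\qquad L=\lceil\log_2(4m/\epsilon)\rceil,\qquad\tau=\frac{s^2}{L+1},\qquad\alpha=\frac\epsilon{18m}.$$
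Let $a,b$ be as in Corollary 3.1. Choose integers $1\le n\le n'$ such that
$$\frac{10}\tau e^{-\tau n/10}\big(1+\sqrt{ka}\big)\le\alpha,\qquad\frac{10}\tau e^{-\tau n'/10}(c_0a)^n\le\alpha. \tag{4.5}$$
We can take $n=O(\ell/\tau)$ and $n'=O(\ell^2/\tau^2)=O(\ell^4/s^4)$, so that $n+n'\le N$.

For $0\le j\le L$, let $P_j$ and $Q_j$ be the convolutions of $P$ and $Q$ with the centred normal distribution of covariance $(L-j)\tau I$. Each $P_j$ has parameter at most $2$, and $Q_j$ is $(N,1)$-close to it. Define
$$\Lambda=T_{L\tau}\,\pi_n\,T_\tau,$$
with the projection taken in $L^2(P_0)$.

Part (i). By Jensen's inequality, $T_{L\tau}$ is a contraction from $L^b(P_0)$ to $L^b(P)$. By (2.1), $\|1+|\xi|\|_{a,P}\le1+\sqrt{ka}$. The claim follows from Hölder's inequality, Corollary 3.1 and (4.5).

Part (ii). We alternate squaring with smoothing. Put
$$Y_0=T_\tau U,\qquad Y_{j+1}=T_\tau(Y_j^2).$$
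Then $|Y_j|_{\rm op}\le1$ and $|Y_j|\le\sqrt m$. Let $W_j$ and $W_j'$ be the projections of $Y_j$ onto $\Pi_n$ and $\Pi_{n'}$ in $L^2(P_j)$. Corollary 3.1, Lemma 2.1 and (4.5) give, under $P_j$,
$$\|W_j\|_2\le\sqrt m,\qquad\|Y_j-W_j'\|_2\le\|Y_j-W_j\|_2\le\alpha\sqrt m,$$
$$\|W_j(Y_j-W_j')\|_2\le\|W_j\|_a\|Y_j-W_j'\|_b\le\alpha m.$$
Since $W_jW_j'-Y_j^2=W_j(W_j'-Y_j)+(W_j-Y_j)Y_j$, we obtain $\|W_jW_j'-Y_j^2\|_{2,P_j}\le2\alpha m$.

For $j<L$, consider the residual
$$R_j=T_\tau(W_j^2)-W_{j+1}=\big[T_\tau(W_jW_j')-W_{j+1}\big]+T_\tau\big(W_j(W_j-W_j')\big).$$
The bracket is a polynomial of degree at most $N$, and its $L^2(P_{j+1})$ norm is at most $3\alpha m$. By (2.2) and the Cauchy–Schwarz inequality, the last term has $L^1(Q_{j+1})$ norm at most
$$\mathbb E_{Q_j}\big[|W_j|\,|W_j-W_j'|\big]\le4\alpha m.$$
Applying (2.2) to the bracket as well, we get $\mathbb E_{Q_{j+1}}|R_j|\le9\alpha m$.

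Let $u_j=|T_{(L-j)\tau}W_j|_{\rm op}$. A random symmetric matrix satisfies $(\mathbb EW)^2\preceq\mathbb EW^2$. Hence, at every point,
$$2u_j-1\le u_j^2\le u_{j+1}+T_{(L-j-1)\tau}|R_j|.$$
It follows that
$$2\,\mathbb E_Q(u_j-1)_+\le\mathbb E_Q(u_{j+1}-1)_++9\alpha m.$$
Now $u_0=|\Lambda U|_{\rm op}$, and $\mathbb E_Qu_L\le\sqrt{2m}$ by (2.2). Therefore
$$\mathbb E_Q(u_0-1)_+\le2^{-L}\sqrt{2m}+9\alpha m\le\epsilon.$$

Part (iii). The function $h$ is a uniform limit of simple functions with values in its range. By (i) and (2.2), it suffices to treat the case where $h$ has finitely many values $z_i\in K$.

For each $z_i$, choose a vector $y_i$ as in (2.3), and let $S_i\succeq0$ be the resulting matrix. Let $S(\xi)=S_i$ wherever $h(\xi)=z_i$. If all $S_i$ vanish, then $\Lambda h\in K$ everywhere. Otherwise, restrict the matrices to the range of $\sum_iS_i$, and let $\bar S=\sum_i\mu_iS_i$ maximise the determinant over their convex hull. (A similar normalisation is used in [6].) Optimality gives $\operatorname{tr}(\bar S^{-1}S_i)\le m$, so $S_i\preceq m\bar S$.

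Apply (ii) to $U=I-\bar S^{-1/2}S\bar S^{-1/2}/m$, padded with zeros if necessary. With $\gamma=m(|\Lambda U|_{\rm op}-1)_+$, we obtain
$$\Lambda S+\gamma\bar S\succeq0,\qquad\mathbb E_Q\gamma\le m\epsilon.$$
Put $\bar z=\sum_i\mu_iz_i$. The matrix in (2.3) is affine in its arguments and $\Lambda1=1$, so $(\Lambda h+\gamma\bar z)/(1+\gamma)\in K$. Hence
$$d(\Lambda h,K)\le\frac\gamma{1+\gamma}|\Lambda h-\bar z|\le\sqrt\gamma\,|\Lambda h-\bar z|.$$
By (i) and (2.2), $\|\Lambda h-\bar z\|_{2,Q}\le4\|h\|_\infty$. The Cauchy–Schwarz inequality completes the proof. ■

**Theorem 4.2 (Constraints with recourse)** *Let $P$ be strongly log-concave, let $K$ have a semidefinite representation of size $m$, and let $\delta,\eta\in(0,\frac12]$. If $Q$ is $(N,\rho)$-close to $P$ and*
$$N\ge C\delta^{-4}\log^6\frac m{\delta\eta},$$
*then*
$$Q(K)\ge P(K_{[\delta]})-\eta-\rho.$$

**Proof.** We may assume that $K$ is neither empty nor the whole space. Membership in $K$ depends only on $\sum_j\xi_jA_j$. After projecting onto the orthogonal complement of the kernel of this map, we may assume $k\le m^2$. By translation, let $P$ be centred. With a small absolute constant $c$, put
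$$\epsilon_0=(c\delta\eta/k)^6,\qquad t=\sqrt{2\log(1/\epsilon_0)},\qquad s=\frac\delta{11t},\qquad T=T_{s^2}.$$
Define the convex set $B=\{\zeta:\zeta+3st\mathbf B\subset K\}$.

Step 1. Let $\xi\in K_{[\delta]}$ and $W=(K-\xi)/\delta$. Then $\frac12\mathbf B\subset W$. By Gaussian concentration, $G\in W+t\mathbf B$ with probability at least $1-\epsilon_0$. On that event,
$$\sqrt2\,sG+3st\mathbf B\subset11st\,W=K-\xi.$$
Therefore
$$T^2\mathbb I_B\ge1-\epsilon_0\quad\text{on }K_{[\delta]}. \tag{4.6}$$

Step 2. Define
$$\psi_0(\zeta)=\mathbb E\,\mathbb I_B(\zeta+sG),\qquad\varphi_0(\zeta)=\mathbb E\big[(\zeta-sG)\,\mathbb I_B(\zeta+sG)\big].$$
For independent standard normal vectors $G,G'$, the vectors $G'-G$ and $G'+G$ are independent. Hence
$$T\varphi_0(\xi)=\xi\,T\psi_0(\xi). \tag{4.7}$$

Let $h=(\varphi,\psi)$ equal $(\varphi_0,\psi_0)$ where $\psi_0\ge\epsilon_0$ and $|\zeta|\le1/\epsilon_0$, and zero elsewhere. Since $|\varphi_0|\le(1+|\zeta|)\sqrt{\psi_0}$, we have $\|h\|_\infty\le3/\epsilon_0$ and
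$$|\psi-\psi_0|\le\sqrt{\epsilon_0}\,(1+|\zeta|),\qquad|\varphi-\varphi_0|\le\sqrt{\epsilon_0}\,(1+|\zeta|)^2. \tag{4.8}$$

Let $K'$ be the intersection of the $2k$ translates of $K$ by $\pm s$ times a coordinate vector. It has a representation of size $2km$. Multiply the constant matrix of this representation by a new variable $r$, and add the constraints $0\le r\le1$. This defines a set $\widehat K$ of pairs $(z,r)$ with a representation of size $m'=2km+2$. It contains $0$, and for $0<r\le1$ it contains $(z,r)$ exactly when $z/r\in K'$.

We claim that $h$ takes values in $\widehat K$. Suppose $\psi_0(\zeta)\ge\epsilon_0$, and let $g=\mathbb E[G\mid\zeta+sG\in B]$. Jensen's inequality gives $e^{|g|^2}\le e^{|g|^2/2}/\epsilon_0$, so $|g|\le t$. By convexity, $\zeta+sg\in B$. Thus $\varphi_0/\psi_0=\zeta-sg$ lies within $2st$ of a point of $B$. As $2st+s\le3st$, it belongs to $K'$, which proves the claim.

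Step 3. Apply Proposition 4.1 with size $m'$ and $\epsilon=\epsilon_0^6/m'$. Its condition on $N$ follows from our hypothesis, because $k\le m^2$ and $t^2=O(\log(m/(\delta\eta)))$. Put
$$p=\Lambda\psi,\qquad E=|\Lambda\varphi-\xi p|,\qquad D=d(\Lambda h,\widehat K).$$
By (4.7), (4.8), (2.1) and part (i), $\|E\|_{2,P}\le Ck\sqrt{\epsilon_0}$. The polynomial $\Lambda\varphi-\xi p$ has degree at most $N$, so
$$\mathbb E_QE\le Ck\sqrt{\epsilon_0}. \tag{4.9}$$
Since $0\in\widehat K$, we have $D\le|\Lambda h|$. Hölder's inequality, (2.2) and parts (i) and (iii) give
$$\begin{aligned}\mathbb E_Q[(1+|\xi|)D]&\le(\mathbb E_QD)^{1/2}\,\|D\|_{2,Q}^{1/2}\,\|1+|\xi|\|_{4,Q}\\&\le C\sqrt k\,(m'\epsilon)^{1/4}\|h\|_\infty\le C\sqrt{k\epsilon_0}.\end{aligned} \tag{4.10}$$

Step 4. If $\xi\notin K$, there is a unit vector $a$ with $a^Tz\le a^T\xi$ for all $z\in K$. Some coordinate of $a$ has modulus at least $k^{-1/2}$, so $d(\xi,K')\ge s/\sqrt k$. Thus every $(z,r)\in\widehat K$ satisfies, for every $\xi$,
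$$r\le\mathbb I_K(\xi)+\frac{\sqrt k}s|z-r\xi|.$$
Let the distance from $(z,r)$ to $\Lambda h(\xi)$ tend to $D(\xi)$. We obtain
$$p\le\mathbb I_K+D+\frac{\sqrt k}s\big(E+(1+|\xi|)D\big).$$
By (4.9) and (4.10),
$$Q(K)\ge\mathbb E_Qp-Ck^{3/2}\sqrt{\epsilon_0}/s.$$
On the other hand, (2.2), part (i), (4.8) and (4.6) give
$$\mathbb E_Qp\ge P(K_{[\delta]})-\rho-C\sqrt{k\epsilon_0}.$$
Since $t\sqrt{\epsilon_0}\le C\epsilon_0^{1/3}$, the error terms other than $\rho$ sum to at most $\eta$ when $c$ is small. ■

### 4.3 Convergence of $\text{MPDRCC}_N$

Let $X$ be convex and compact, let $f$ be convex and continuous, and let $0<\beta\le\frac12$. We consider two models with right-hand side uncertainty.

- **(L)** $H(x)=\{\xi:A\xi\le b(x)\}$, with $m$ rows and each $b_i$ concave. Put $H_\delta(x)=H(x)^{-\delta}$.
- **(R)** $H(x)$ is given by (2.3), where $A_0$ is affine in $x$ and the other matrices are fixed. Put $H_\delta(x)=H(x)_{[\delta]}$.

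Let $\mathcal F,\vartheta$ be the feasible set and optimal value of (1.1), and let $\mathcal F_N,\vartheta_N$ be those of $\text{MPDRCC}_N$.

**Assumption 4.1 (Slater point)** *There are $x_0\in X$ and $\kappa\in(0,1]$ such that $P(H_\kappa(x_0))\ge1-\beta/2$ for all $P\in\mathcal P$.*

For example, suppose that $\xi+\kappa G\in H(x_0)$ with probability at least $1-\beta/8$ under each $P\in\mathcal P$. By Markov's inequality, the assumption then holds with margin $\kappa$ in model (R) and with margin $\kappa/2$ in model (L).

**Theorem 4.3 (Quantitative stability)** *Let the members of $\mathcal P$ be strongly log-concave, and let Assumption 4.1 hold. Let $0<\theta\le\frac12$ and $\rho\le\theta\beta/6$. Suppose that*
$$N\ge\frac C{(\theta\kappa)^2}\log^4\frac m{\theta\kappa\beta}\ \text{ in model (L)},\qquad N\ge\frac C{(\theta\kappa)^4}\log^6\frac m{\theta\kappa\beta}\ \text{ in model (R)}.$$
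*Then:*

*(i) $(1-\theta)\mathcal F+\theta x_0\subset\mathcal F_N\subset\mathcal F$. In particular, the Hausdorff distance between $\mathcal F_N$ and $\mathcal F$ is at most $\theta\operatorname{diam}X$.*

*(ii) $0\le\vartheta_N-\vartheta\le\theta\,(f(x_0)-\vartheta)$.*

*(iii) Every optimal solution of $\text{MPDRCC}_N$ is feasible for (1.1), and its cost exceeds $\vartheta$ by at most $\theta\,(f(x_0)-\vartheta)$.*

**Proof.** Since $v_N\le v$, we have $\mathcal F_N\subset\mathcal F$. Let $x\in\mathcal F$ and $x_\theta=(1-\theta)x+\theta x_0$. In both models,
$$(1-\theta)H(x)+\theta H_\kappa(x_0)\subset H_{\theta\kappa}(x_\theta).$$
In (L), this follows row by row from concavity. In (R), if $\xi\in H(x)$ and $\xi'+\kappa G\in H(x_0)$, then $(1-\theta)\xi+\theta\xi'+\theta\kappa G\in H(x_\theta)$.

By log-concavity, every $P\in\mathcal P$ therefore satisfies
$$P(H_{\theta\kappa}(x_\theta))\ge(1-\beta)^{1-\theta}(1-\beta/2)^\theta\ge1-\beta+\theta\beta/3.$$
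Apply Theorem 4.1 or Theorem 4.2 with $\delta=\theta\kappa$ and $\eta=\theta\beta/6$. It gives $v_N(x_\theta)\ge1-\beta$, which proves (i). Parts (ii) and (iii) follow from (i) and the convexity of $f$. ■

With exact moments, the theorem permits
$$\theta=\frac{C\log^2(mN/\beta)}{\kappa\sqrt N}\ \text{ in model (L)},\qquad\theta=\frac{C\log^{3/2}(mN/\beta)}{\kappa N^{1/4}}\ \text{ in model (R)},$$
whenever this number is at most $1/2$. The dimension $k$ does not appear.

## 5 Examples and lower bounds

All moments in this section are exact. We use the following consequence of the truncated Hamburger theorem, which states that a positive definite Hankel matrix has a representing measure on $\mathbb R$.

**Lemma 5.1** *Let $P$ be a distribution on $\mathbb R$ with finite moments, and let $t\in\mathbb R$ and $\alpha>0$. If $\alpha p(t)^2<\mathbb E_Pp^2$ for all nonzero $p\in\Pi_N$, then some distribution with the same moments up to order $2N$ has mass at least $\alpha$ at $t$.*

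**Proof.** Represent the functional $p\mapsto\mathbb E_Pp-\alpha p(t)$ on $\Pi_{2N}$ by a measure, and add an atom of mass $\alpha$ at $t$. ■

### 5.1 Truncated normal distributions

A nondegenerate normal distribution with covariance at most $I$, conditioned on a convex set with nonempty interior, is strongly log-concave. Theorems 4.1–4.3 therefore cover families of such distributions, however small the probability of the truncation set. The pseudo metric behaves quite differently.

**Example 5.1 (The shift cannot be omitted)** Consider the standard normal distribution truncated to $[-1,1]$. Its density there is at least $1/4$. Expansion in Legendre polynomials gives
$$p(1)^2\le\frac{(N+1)^2}2\int_{-1}^1p^2\le2(N+1)^2\,\mathbb E\,p^2\qquad(p\in\Pi_N).$$
By continuity, Lemma 5.1 applies with $\alpha=1/(4(N+1)^2)$ and some $t>1$.

Let $P$ be the $m$-fold product of the truncated normal distribution, and let $Q$ be the $m$-fold product of the distribution supplied by the lemma. For $K=\{\xi:\max_i\xi_i\le1\}$,
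$$P(K)=1,\qquad Q(K)\le\exp\Big(-\frac m{4(N+1)^2}\Big).$$
Thus, if $\mathcal P=\{P\}$ and $K$ is one of the sets $H(x)$, then $\mathscr H(\mathcal P_N,\mathcal P)$ stays near $1$ as long as $N\ll\sqrt m$. Theorem 4.3 can therefore guarantee stability well before the ambiguity sets are close in the pseudo metric.

### 5.2 Normal distributions

**Example 5.2 (The rate $N^{-1/2}$)** Let $P$ be standard normal on $\mathbb R$. Let $Q$ be the Gauss–Hermite rule with an even number $n\in\{N+1,N+2\}$ of nodes. It is symmetric and matches the moments up to order $2N$.

The two lowest nonzero coefficients of the Hermite polynomial show that the nodes satisfy $\sum_it_i^{-2}=n$. Hence $|t_i|\ge\sqrt{2/n}$, and $Q(\xi\le n^{-1/2})=1/2$. The lower bound in (4.1) therefore fails for $\delta=\eta=cN^{-1/2}$. Up to logarithmic factors, the dependence on $N$ in Theorem 4.1 and Corollary 4.1 is optimal.

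**Example 5.3 (Order $\log m$ is needed)** A related construction appears in [9]. Let $h_j$ be the orthonormal Hermite polynomials, let $t=\sqrt{8\log m}$, and suppose $N\le(\log m)/12$. Mehler's formula gives
$$\sum_{j\le N}h_j(t)^2\le16^N\sum_{j\ge0}16^{-j}h_j(t)^2\le2\cdot16^Ne^{t^2/16}\le2m^{3/4}.$$
Thus Lemma 5.1 applies to the standard normal distribution with $\alpha=m^{-3/4}/4$. The $m$-fold product $Q$ of the resulting distribution satisfies
$$Q\big(\max_i\xi_i<t\big)\le e^{-m^{1/4}/4}.$$
Under the standard normal distribution, however, $\max_i\xi_i\le t/2$ with probability tending to $1$.

### 5.3 Sub-Gaussian distributions

The polynomial bounds of [16] need only tail and anticoncentration conditions. The next example shows that Gaussian tails are not enough for Theorem 4.1. It uses the obstruction to approximate inclusion–exclusion found by Linial and Nisan [19], with interpolation nodes like those of Špalek [24].

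**Example 5.4** Fix $\beta\in(0,1)$, and put $A=\lceil4/\beta\rceil+1$ and $n=2N$. Suppose that $An^2\le\sqrt m$. Take the nodes $t_0=1$ and $t_i=Ai^2$ for $1\le i\le n$.

Lagrange interpolation gives $p(0)=\sum_ic_ip(t_i)$ for univariate $p$ of degree at most $n$. Here $c_0>0$, and
$$|c_i|=\frac1{Ai^2-1}\cdot\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le\frac2{(A-1)i^2}\qquad(i\ge1).$$
The negative coefficients thus have total modulus at most $\beta$. Move them to the left side of the identity and normalise. We obtain two distributions on $\{0,\dots,An^2\}$ with equal moments up to order $n$. The first has mass at least $1-\beta$ at $0$, and the second has no mass at $0$.

Draw an integer from one of these distributions, and then a uniformly random subset $S\subset\{1,\dots,m\}$ of that size. Let $\xi$ be the indicator vector of $S$ plus an independent uniform vector in $[-\frac14,0]^m$. Call the two resulting distributions $P$ and $Q$. Given $|S|$, the expectation of a monomial of degree at most $n$ is a polynomial in $|S|$ of degree at most $n$. Hence $P$ and $Q$ have the same moments up to order $2N$. For $K=\{\xi:\xi\le0\}$,
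$$P(K)\ge1-\beta,\qquad Q(K^{1/2})=0.$$

The distribution $P$ has a density and satisfies $\mathbb E_Pe^{a^T(\xi-\mathbb E\xi)}\le e^{|a|^2/2}$. To see this, apply Hoeffding's lemma three times.

- Given $|S|$, the indicators are negatively associated, so their centred sum contributes a factor of at most $e^{|a|^2/8}$.
- The conditional mean $(|S|/m)\sum_ia_i$ lies in an interval of length at most $|a|$, and contributes at most $e^{|a|^2/8}$.
- The uniform vector contributes at most $e^{|a|^2/128}$.

Thus a distribution with the same tail bound as in Section 2.1 can require moments of order $c\sqrt\beta\,m^{1/4}$, whereas polylogarithmic order suffices under strong log-concavity.

## References

[1] L. Bazzi, Polylogarithmic independence can fool DNF formulas, *SIAM J. Comput.*, 38, 2009.

[2] R. Beigel, N. Reingold and D. Spielman, PP is closed under intersection, *J. Comput. System Sci.*, 50, 1995.

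[3] D. Bertsimas and I. Popescu, Optimal inequalities in probability theory: a convex optimization approach, *SIAM J. Optim.*, 15, 2005.

[4] P. Bizeul and B. Klartag, Polynomial approximation in $L^2$ of the double exponential via complex analysis, Preprint, 2025.

[5] H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, 22, 1976.

[6] J. Briët, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, *Math. Program.*, 153, 2015.

[7] A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.*, 8, 2001.

[8] A. Cherukuri and A. R. Hota, Consistency of distributionally robust risk- and chance-constrained optimization under Wasserstein ambiguity sets, arXiv:2012.08850.

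[9] I. Diakonikolas, G. Iakovidis, D. M. Kane and M. Ma, Gaussian partitioning for reliable learning of multi-index models, arXiv:2611.05264.

[10] M. Fathi, Higher-order Stein kernels for Gaussian approximation, *Studia Math.*, 256, 2021.

[11] P. Gopalan, R. O'Donnell, Y. Wu and D. Zuckerman, Fooling functions of halfspaces under product distributions, *IEEE Conference on Computational Complexity*, 2010.

[12] S. Guo, H. Xu and L. Zhang, Stability analysis for mathematical programs with distributionally robust chance constraint, Preprint, 2015.

[13] S. B. Hopkins, P. K. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer, The power of sum-of-squares for detecting hidden structures, arXiv:1710.05017.

[14] L. Hörmander, $L^2$ estimates and existence theorems for the $\bar\partial$ operator, *Acta Math.*, 113, 1965.

[15] J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty and S. Tiegel, Rigorous implications of the low-degree heuristic, arXiv:2601.05850.

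[16] A. R. Klivans, K. Stavropoulos and A. Vasilyan, Sandwiching polynomials for geometric concepts with low intrinsic dimension, arXiv:2602.24178.

[17] D. Kuhn, S. Shafiee and W. Wiesemann, Distributionally robust optimization, arXiv:2411.02549.

[18] J. B. Lasserre and T. Weisser, Distributionally robust polynomial chance-constraints under mixture ambiguity sets, arXiv:1803.11500.

[19] N. Linial and N. Nisan, Approximate inclusion-exclusion, *Combinatorica*, 10, 1990.

[20] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, *Geometric Aspects of Functional Analysis*, Springer, 2003. His bound for polytopes is recorded in A. Klivans, R. O'Donnell and R. Servedio, Learning geometric concepts via Gaussian surface area, *FOCS*, 2008.

[21] J. Nie, L. Yang, S. Zhong and G. Zhou, Distributionally robust optimization with moment ambiguity sets, arXiv:2103.12315.

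[22] R. O'Donnell, R. A. Servedio and L.-Y. Tan, Fooling polytopes, *J. ACM*, 69, 2022.

[23] A. Saumard and J. A. Wellner, Log-concavity and strong log-concavity: a review, *Stat. Surv.*, 8, 2014.

[24] R. Špalek, A dual polynomial for OR, arXiv:0803.4516.

[25] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[26] S. Zymler, D. Kuhn and B. Rustem, Distributionally robust joint chance constraints with second-order moment information, *Math. Program.*, 137, 2013.

[27] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, Preprint, arXiv:2612.35578.
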